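\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Control sets of one-input linear systems on simply connected solvable,
nonnilpotent 3D Lie groups: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
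\maketitle

\begin{abstract}
Consider a linear control system with one bounded input on a simply connected
solvable, nonnilpotent 3D Lie group. Assume that it satisfies the Lie algebra
rank condition and that its derivation is invertible on the nilradical.
Da Silva, Grama and Otero Robles proved that there is exactly one control set
with nonempty interior and that it is a cylinder. They also gave conditions
for this set to be open, closed, or the whole group. We give a short proof of
their theorem, with weaker hypotheses in the last three assertions. The only
result from control theory that this proof takes for granted is Krener's
accessibility theorem. We also give short proofs of their results for
derivations that are singular on the nilradical, on the same groups and under
the same rank condition.
\end{abstract}

\section{Introduction}

Linear control systems were carried from Euclidean spaces to matrix groups by
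Markus \cite{Mar}, and to general Lie groups by Ayala and Tirao \cite{AT}.
By Jouan's equivalence theorem \cite{Jou}, these systems and their projections
to homogeneous spaces model a wide class of control-affine systems. A basic
problem is to find their control sets, the maximal regions of approximate
controllability. For solvable groups this was studied in \cite{ADZ, D16},
assuming that the identity is an interior point of its own positive orbit.

Da Silva, Grama and Otero Robles \cite{DGO} replaced that assumption by the Lie
algebra rank condition (LARC) for one-input systems on solvable, nonnilpotent
3D groups. Their main theorem \cite[Theorem 3.9]{DGO} concerns simply connected
groups and systems of nilrank two, meaning that the derivation is invertible on
the nilradical. It says that there is a unique control set with nonempty
interior, and that this set is the preimage of a control set of a planar
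system. It also gives criteria for openness, closedness and controllability.
The proof starts in the plane, with a Jacobian computation along a curve of
equilibria, a gluing of the resulting control sets across an exceptional
equilibrium, and a construction with circular arcs. The planar control set is
then lifted by explicit trajectories. Uniqueness comes last and, in one of its
two cases, relies on \cite{ADZ, D16}.

Parts of the theorem have since been extended to much larger classes of groups.
Da Silva and Rojas \cite{DR} proved existence and uniqueness on nilpotent
groups, under the LARC and a compactness assumption. Da Silva \cite{D25}
extended this to solvable groups, in a form that includes the cylinder
structure. He uses an induction on the dimension, universal controls for
analytic systems, and a separate lifting step. The closest work to ours is
\cite{D26}. There, uniqueness is obtained after showing that open orbits
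contain cosets of the unstable or stable subgroup and of the central subgroup.
The central subgroup requires a double induction, over a lower central series
and over Jordan blocks. As far as we know, the controllability criterion of
\cite{DGO}, which involves the control range, has not been reproved.

Here we prove the whole theorem in about two pages. We borrow two elementary
devices and prove both in full. One is the fixed point argument of
\cite[Theorem 3.2, Step 1, and Corollary 3.3]{DR}. The other is the translation
argument of \cite[Lemma 3.1 and Proposition 3.3(i)]{D26}, which for the orbit
of the identity goes back to \cite{D16}. Three observations then replace all
the other machinery listed above.
\begin{itemize}
\item For uniqueness it is enough to translate inside the nilradical, by
vectors that stay bounded in one direction of time. The question becomes
whether two affine subspaces of a plane meet, and no analysis of the central
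subgroup is needed.
\item Once uniqueness is known, the cylinder structure follows by symmetry.
No planar control set has to be built beforehand and lifted.
\item After the origin of the control range is moved, the controllability
criterion says only that the control set is both open and closed.
\end{itemize}
The argument also removes hypotheses: our criteria for openness and closedness
involve only the drift, and the one for controllability involves a single
control value. We make no claim to the generality of \cite{D25, D26}.

Section 2 fixes the notation and recalls the standard facts on control sets.
The main theorem is proved in Sections 3.1 and 3.2, and Section 3.3 comments on
its statement. Section 4, which the main theorem does not use, treats nilranks
one and zero. The non-simply connected groups of \cite[Section 5]{DGO} are not
considered.

\section{Preliminaries}

\subsection{Control-affine systems and control sets}

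Consider a system $\dot x=f_0(x)+uf_1(x)$ on a connected manifold. The controls
$\bu$ are piecewise constant with values in $\Omega=[u^-,u^+]$, where
$u^-<0<u^+$. We assume that solutions exist for all times, so that the time-$s$
solution map $\phi_{s,\bu}$ is a diffeomorphism. The {\it positive and negative
orbits} of $x$ are
$$\OC^+(x)=\{\phi_{s,\bu}(x):\ s>0,\ \bu\mbox{ a control}\},\qquad
\OC^-(x)=\{y:\ x\in\OC^+(y)\}.$$
A subscript $S$ or $\leq S$ restricts the transfer time to $s=S$ or $s\leq S$.

The system satisfies the LARC if the Lie algebra generated by $f_0$ and $f_1$
spans every tangent space. In that case, Krener's theorem \cite{Kre} states
that
\begin{equation}\label{krener}
\inner\OC^+_{\leq S}(x)\neq\emptyset\quad\mbox{and}\quad
\inner\OC^-_{\leq S}(x)\neq\emptyset\qquad\mbox{for all $x$ and all }S>0.
\end{equation}
Since $\Omega$ is compact, these sets shrink to $x$ as $S\to0$.

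\begin{definition}
A control set is a nonempty set $D$ that is maximal among the sets with the
following properties:
\begin{itemize}
\item[(i)] from each point of $D$, some solution stays in $D$ for all positive
times;
\item[(ii)] $D\subset\overline{\OC^+(x)}$ for each $x\in D$.
\end{itemize}
The system is controllable if the whole manifold is a control set. A point $x$
is self-accessible if $x\in\inner\OC^+(x)$.
\end{definition}

By Zorn's lemma, every equilibrium lies in some control set. Put
$$D(x):=\overline{\OC^+(x)}\cap\OC^-(x).$$
The next lemma is textbook material \cite[Section 3.2]{CK}. We include a proof
for completeness.

\begin{lemma}\label{standard}
Assume the LARC.
\begin{enumerate}
\item If $x$ is self-accessible, then $\OC^+(x)$ and $\OC^-(x)$ are open
neighborhoods of $x$, and $D(x)$ is a control set with interior
$\OC^+(x)\cap\OC^-(x)$.
\item If $D$ is a control set and $x\in\inner D$, then $x$ is self-accessible
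and $D=D(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ satisfy (ii) and let $y\in\inner D$. By (\ref{krener}), $D$ contains a
nonempty open subset of $\OC^-(y)$. The positive orbit of any point of $D$
meets this subset, so $D\subset\OC^-(y)$. Hence
\begin{equation}\label{inclusions}
D\subset D(x)\quad\mbox{and}\quad\inner D\subset\OC^+(x)
\qquad\mbox{for every }x\in\inner D.
\end{equation}

Let $x$ be self-accessible. By (\ref{krener}), some $\phi_{s,\bu}(x)$ with
$s>0$ lies in $\inner\OC^-(x)$, and therefore $x\in\inner\OC^-(x)$. Moving
neighborhoods of $x$ by the solution maps and their inverses shows that both
orbits are open. The set $D(x)$ satisfies (ii), because each of its points can
be steered to $x$. It satisfies (i), because one can then repeat a closed
trajectory through $x$ forever. Its maximality, the formula for its interior,
and item 2 now follow from (\ref{inclusions}).
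\end{proof}

\subsection{Linear control systems on $G(\theta)$}

We use the setting of \cite{AD, DGO}. Let $R$ be the rotation of $\R^2$ by
$\pi/2$. The simply connected solvable, nonnilpotent 3D Lie groups are the
groups $G=G(\theta)=\R\times\R^2$ with identity $e=(0,0)$ and product
$$(t,v)(t',v')=(t+t',v+\rho_tv'),\qquad\rho_t=\rme^{t\theta}.$$
Here $\theta$ is
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, or
$\left(\begin{smallmatrix}1&0\\0&\gamma\end{smallmatrix}\right)$ with
$|\gamma|\leq1$, or $\gamma I+R$ with $\gamma\in\R$. Write
$\Lambda_t=\int_0^t\rho_r\,dr$. A one-input {\it linear control system} (LCS)
on $G$ has the form
\begin{equation}\tag{$\Sigma_G$}
\dot t=u\alpha,\qquad\dot v=Av+\Lambda_t\xi+u\rho_t\eta,\qquad u\in\Omega,
\end{equation}
where $\alpha\in\R$, $\xi,\eta\in\R^2$ and $A\theta=\theta A$. Its drift is
$\XC=(0,Av+\Lambda_t\xi)$, its control field is $Y=(\alpha,\rho_t\eta)$, and
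its {\it nilrank} is the rank of $A$.

Put $b=\alpha\xi+A\eta$ and $Z_c=(0,\rho_tc)$ for $c\in\R^2$. Then
$$[Y,\XC]=Z_b,\qquad[Z_c,\XC]=Z_{Ac},\qquad[Y,Z_c]=\alpha Z_{\theta c},
\qquad[Z_c,Z_{c'}]=0.$$
As $\XC(e)=0$, the LARC holds if and only if
\begin{equation}\label{larc}
\alpha\neq0\ \mbox{ and $b$ lies in no proper subspace invariant under both
$A$ and $\theta$.}
\end{equation}
{\it We assume the LARC from now on.}

For $g=(t,v)$ and $z\in\R^2$, write $g+z=(t,v+z)$. Two properties can be read
directly from the equations of $\Sigma_G$:
\begin{itemize}
\item[(P1)] $\phi_{s,\bu}(g+z)=\phi_{s,\bu}(g)+\rme^{sA}z$;
\item[(P2)] every positive or negative orbit meets every plane
$\{t\}\times\R^2$.
\end{itemize}

Suppose now that $\det A\neq0$. As in \cite{DGO}, define
$$\pi(t,v)=\rho_{-t}(v+\Lambda_tA^{-1}\xi),\qquad A(u)=A-u\alpha\theta,
\qquad\zeta=A^{-1}b.$$
The set of singularities of $\XC$ is $G^0=\pi^{-1}(0)$. For $g'=(t',v')$ we
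have $\pi(gg')=\rho_{-t'}\pi(g)+\pi(g')$. So the fibers of $\pi$ are the cosets
$G^0g'$, and $\pi$ is the canonical projection onto
$G^0\backslash G\simeq\R^2$. In the global coordinates $(t,w)$, where
$w=\pi(t,v)$, the system consists of $\dot t=u\alpha$ and the {\it induced
system}
\begin{equation}\tag{$\Sigma_{\R^2}$}
\dot w=A(u)w+u\zeta,\qquad u\in\Omega.
\end{equation}
The induced system inherits the LARC, because $\pi$ is a surjective submersion.

\section{LCSs with nilrank two on $G(\theta)$}

By Lemma \ref{standard}, finding the control sets with nonempty interior
amounts to finding the self-accessible points and comparing their orbits.
We do this on the group, and pass to the plane afterwards.

\subsection{Self-accessible points}

Consider the subspaces
$$E^{\pm}=\Bigl\{z\in\R^2:\ \sup_{s\geq0}|\rme^{\mp sA}z|<\infty\Bigr\}.$$
If $\det A<0$, they are the two eigenlines of $A$. If $\det A>0$, then
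$E^+=\R^2$ when $\tr A\geq0$, and $E^-=\R^2$ when $\tr A\leq0$ (for $\tr A=0$
the flow $\rme^{sA}$ is periodic). Thus in nilrank two we always have
\begin{equation}\label{span}
E^++E^-=\R^2.
\end{equation}

\begin{lemma}\label{translate}
In any nilrank, if $p$ is self-accessible, then
$\OC^\pm(p)+E^\pm=\OC^\pm(p)$.
\end{lemma}

\begin{proof}
Let $z\in E^+$. Since $\OC^+(p)$ is a neighborhood of $p$, there is an integer
$n\geq1$ such that $p+\rme^{-sA}z/n\in\OC^+(p)$ for all $s\geq0$. By (P1), for
every $s>0$ and every $\bu$,
$$\phi_{s,\bu}(p)+z/n=\phi_{s,\bu}\bigl(p+\rme^{-sA}z/n\bigr)\in\OC^+(p).$$
So $\OC^+(p)+z/n\subset\OC^+(p)$, and we apply this $n$ times. For $z\in E^-$,
argue in the same way with
$\phi_{s,\bu}^{-1}(p)+z/n=\phi_{s,\bu}^{-1}(p+\rme^{sA}z/n)$.
\end{proof}

\begin{proposition}\label{unique}
If (\ref{span}) holds, then all self-accessible points have the same positive
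orbit and the same negative orbit.
\end{proposition}

\begin{proof}
Let $p$ and $q$ be self-accessible. By (P2) and Lemma \ref{translate}, the
plane $t=0$ contains a translate of $E^+$ lying in $\OC^+(p)$ and a translate
of $E^-$ lying in $\OC^-(q)$. These translates meet, by (\ref{span}). Hence $p$
can be steered to $q$, and likewise $q$ to $p$.
\end{proof}

\begin{proposition}\label{exist}
If $\det A\neq0$, there are self-accessible points arbitrarily close to $e$.
\end{proposition}

\begin{proof}
Fix $S>0$ such that $I-\rme^{SA}$ is invertible; any small $S$ will do. Since
one can wait at $e$ with $u=0$, we have $\OC^+_{\leq S}(e)=\OC^+_S(e)$. Use
(\ref{krener}) to pick a point of $\inner\OC^+_{\leq\delta}(e)$, and bring it
to the plane $t=0$ with a constant control, in time $O(\delta)$. As
$\delta\to0$, this gives points $(0,z)\in\inner\OC^+_S(e)$ with $z\to0$. Put
$x=(I-\rme^{SA})^{-1}z$. Then $x\to0$ and, by (P1),
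$$(0,x)=(0,z)+\rme^{SA}x\ \in\ \inner\OC^+_S(e)+\rme^{SA}x
=\inner\OC^+_S\bigl((0,x)\bigr).$$
\end{proof}

\subsection{The control set of an LCS with nilrank two}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\Sigma_G$ be a one-input LCS on $G=G(\theta)$ that has nilrank two and
satisfies the LARC. Then $\Sigma_G$ has exactly one control set $\CC_G$ with
nonempty interior, and
$$\CC_G=\pi^{-1}(\CC_{\R^2}),$$
where $\CC_{\R^2}$ is a control set of the induced system on
$G^0\backslash G\simeq\R^2$ that has nonempty interior and contains the origin
in its closure. Moreover:
\begin{enumerate}
\item if $\det A>0$ and $\tr A\geq0$, then $\CC_G$ is open;
\item if $\det A>0$ and $\tr A\leq0$, then $\CC_G$ is closed;
\item if $\det A(u_0)>0$ and $\tr A(u_0)=0$ for some $u_0\in\inner\Omega$, then
$\CC_G=G$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Existence and uniqueness.} By Propositions \ref{unique} and \ref{exist},
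there is a self-accessible point $p$, and $\CC_G:=D(p)$ does not depend on its
choice. By Lemma \ref{standard}, it is the only control set with nonempty
interior. It contains all self-accessible points, so $e\in\overline{\CC_G}$.

\smallskip
{\it The cylinder.} In the coordinates $(t,w)$, translations in $t$ send
solutions to solutions. So every point $q$ with $\pi(q)=\pi(p)$ is
self-accessible, and by Proposition \ref{unique} it has the same orbits as $p$.
A solution of $\Sigma_{\R^2}$ lifts through any point above either of its ends.
Therefore
$$\pi^{-1}\bigl(\OC^\pm(\pi(p))\bigr)=\bigcup_{\pi(q)=\pi(p)}\OC^\pm(q)
=\OC^\pm(p).$$
Since $\pi$ is a coordinate projection, taking preimages commutes with taking
interiors and closures. Hence $\pi(p)$ is self-accessible, and the control set
$\CC_{\R^2}:=D(\pi(p))$ satisfies $\pi^{-1}(\CC_{\R^2})=\CC_G$. Its closure
contains $\pi(e)=0$.

\smallskip
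{\it Items 1 and 2.} In item 1 we have $E^+=\R^2$, so $\OC^+(p)=G$ by Lemma
\ref{translate} and (P2). Thus $\CC_G=\OC^-(p)$ is open. In item 2 we have
$E^-=\R^2$, so $\OC^-(p)=G$, and $\CC_G=\overline{\OC^+(p)}$ is closed.

\smallskip
{\it Item 3.} Put $B=A(u_0)$, $\nu=u-u_0$ and $z=w+u_0B^{-1}\zeta$. Since
$(I+u_0\alpha\theta B^{-1})\zeta=B^{-1}b$, the system $\Sigma_{\R^2}$ becomes
\begin{equation}\label{shift}
\dot z=(B-\nu\alpha\theta)z+\nu B^{-1}b,\qquad\nu\in\Omega-u_0,
\end{equation}
and $0\in\inner(\Omega-u_0)$. This is the system induced by the LCS with data
$(B,0,\alpha,B^{-1}b)$ in place of $(A,\xi,\alpha,\eta)$. That LCS has the same
vector $b\neq0$, and it satisfies (\ref{larc}) because $B$ has no real
eigenvector. By items 1 and 2, its control set is open and closed, and so
equals $G$. Hence (\ref{shift}) is controllable, and so is $\Sigma_{\R^2}$.
Thus $\CC_{\R^2}=\R^2$ and $\CC_G=G$.
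\end{proof}

\subsection{Comments on the statement}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.9]{DGO}. To see this, let $I_0$ be
the connected component of $0$ in $\{u\in\inner\Omega:\det A(u)\neq0\}$, the
set introduced in \cite[Section 3.1]{DGO}. All three items of that theorem
assume $\det A>0$. The first two also assume $\tr A(u)>0$, respectively
$\tr A(u)<0$, for all $u\in I_0$, and we need this only at $u=0$. The third
assumes $\tr A(u_0)=0$ for some $u_0\in I_0$. Then $\det A(u_0)>0$ because
$I_0$ is connected, so our item 3 applies.
\end{remark}

\begin{remark}
The restrictions ``with nonempty interior'' and ``$u_0\in\inner\Omega$'' are
present in the proofs of \cite{DGO}, although its Theorem 3.9 does not repeat
them. Neither can be dropped. Take $\alpha=1$, $\xi=0$ and $\eta\neq0$.

(a) Let $\theta=R$ and $A=I$; compare \cite[Theorem 4.1]{ADO}. Along the
solutions of $\Sigma_{\R^2}$, the function
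$h=|w|^2-2\langle w,R^{-1}\eta\rangle$ satisfies $\dot h=h+|w|^2$. So
$\OC^+(0)\subset\{h\geq0\}$, and $e$ is not self-accessible. Since $\CC_G$ is
open, the equilibrium $e$ belongs to another control set.

(b) Let $\theta=I+R$, $A=-I$ and $\Omega=[-1,1]$. Then $\det A(u)>0$ for all
$u$, and $A(-1)=R$ has trace zero. For $u_0=-1$, equation (\ref{shift}) gives
$\frac{d}{ds}|z|^2=2\nu(\langle z,R^{-1}b\rangle-|z|^2)$ with $\nu\geq0$. Large
discs are positively invariant, so the system is not controllable.
\end{remark}

In \cite{DGO}, the set $\CC_{\R^2}$ is referred to as {\it the} control set
with the origin in its closure. We add a proof that this property does single
it out among the planar control sets with nonempty interior.

\begin{lemma}\label{linear}
In any nilrank, if $A$ is not a multiple of $I$, then $e$ is self-accessible.
\end{lemma}

\begin{proof}
Each real eigenspace of $A$ is a $\theta$-invariant line. By (\ref{larc}), $b$
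and $Ab$ are therefore independent. The linearization of $\Sigma_G$ at $e$ and
$u=0$ has the Kalman vectors $(\alpha,\eta)$, $(0,b)$, $(0,Ab)$, which form a
basis. So the differential of $\bu\mapsto\phi_{1,\bu}(e)$ at $\bu=0$ is
bijective on some three-dimensional space of step functions, and the inverse
function theorem applies.
\end{proof}

\begin{proposition}
Under the hypotheses of Theorem \ref{main}, let $D$ be a control set of
$\Sigma_{\R^2}$ with nonempty interior and with $0\in\overline D$. Then
$D=\CC_{\R^2}$.
\end{proposition}

\begin{proof}
By Lemma \ref{standard}, the interiors of $D$ and $\CC_{\R^2}$ are dense in
these sets, and they are also interiors of control sets of the time-reversed
system. It suffices to show that $\inner D$ meets $\CC_{\R^2}$. This is clear
if $0\in\inner\CC_{\R^2}$. By Lemma \ref{linear} and time reversal, we may thus
assume that $A=\lambda I$ with $\lambda<0$. Then
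$\CC_{\R^2}=\overline{\OC^+(\pi(p))}$ is closed, is positively invariant, and
contains $0$.

Take $w_0\in\inner D$ close to $0$, and a closed trajectory from $w_0$ that
begins with a short arc with $u=0$. Let $S$ be its duration and
$\bar u\in\inner\Omega$ the mean value of its control. Its solution map is
affine, fixes $w_0$, and has linear part $\rme^{SA(\bar u)}$. If the
eigenvalues of $A(\bar u)$ have negative real parts, the iterates of $0$
converge to $w_0$, and so $w_0\in\CC_{\R^2}$.

This is always the case when $\theta$ has real eigenvalues. Indeed, let
$\ell\theta=\mu\ell$ for a linear functional $\ell\neq0$. Then $\ell\zeta\neq0$
by (\ref{larc}), and $y=1-\alpha\mu\,\ell w/\ell\zeta$ satisfies
$\dot y=(\lambda-u\alpha\mu)y-\lambda$. The function $y$ is positive at $w_0$
and hence along the trajectory. Integrating $\dot y/y$ over $[0,S]$ gives
$\lambda-\bar u\alpha\mu<0$.

In the remaining case, $\theta$ has nonreal eigenvalues and
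$\tr A(\bar u)\geq0>\tr A$. Then $\tr A(u_0)=0$ for some nonzero
$u_0\in\inner\Omega$. The eigenvalues of $A(u_0)$ are nonreal, so item 3 of
Theorem \ref{main} gives $\CC_{\R^2}=\R^2$.
\end{proof}

\section{LCSs with nilrank smaller than two on $G(\theta)$}

We close with short proofs of \cite[Theorems 4.2 and 4.4]{DGO}.

\subsection{Nilrank one}

Let $H=\{0\}\times\ker A$. Its cosets are the lines $Hg=g+\ker A$. By (P1), the
system descends along the projection $\pi_H:G\to H\backslash G$.

\begin{theorem}
A one-input LCS on $G(\theta)$ that has nilrank one and satisfies the LARC has
exactly one control set with nonempty interior. This set is the preimage under
$\pi_H$ of the control set containing $\pi_H(e)$ in its interior. It is open if
$\tr A>0$, closed if $\tr A<0$, and equal to $G(\theta)$ if $\tr A=0$.
\end{theorem}

\begin{proof}
The point $e$ is self-accessible by Lemma \ref{linear}. Since
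$\ker A\subset E^+\cap E^-$, Lemma \ref{translate} shows that the orbits
$\OC^\pm(e)$ are unions of cosets of $H$. They are thus the preimages of
$\OC^\pm(\pi_H(e))$. So $\pi_H(e)$ is self-accessible and
$D(e)=\pi_H^{-1}(D(\pi_H(e)))$.

If $\tr A>0$ then $E^+=\R^2$, and if $\tr A<0$ then $E^-=\R^2$. In both cases
Proposition \ref{unique} gives uniqueness. As before, $D(e)$ equals the open
set $\OC^-(e)$ in the first case and the closed set $\overline{\OC^+(e)}$ in
the second.

If $\tr A=0$, then $A^2=0$ and $\rme^{sA}z\in z+\ker A$. So for each
$z\in\R^2$ there is an $n$ such that $(0,\rme^{sA}z/n)\in\OC^\pm(e)$ for all
$s\in\R$. The proof of Lemma \ref{translate} now applies to every $z$, and (P2)
gives $\OC^\pm(e)=G$.
\end{proof}

\subsection{Nilrank zero}

\begin{theorem}
Consider a one-input LCS on $G(\theta)$ that has nilrank zero and satisfies the
LARC. If $\theta=\gamma I+R$ with $\gamma\neq0$, it is controllable. Otherwise
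it has infinitely many control sets, all with empty interior.
\end{theorem}

\begin{proof}
With $y=v-\alpha^{-1}\Lambda_t\eta$, the system reads $\dot t=u\alpha$,
$\dot y=\Lambda_t\xi$. The vectors $\xi$ and $\theta\xi$ are independent by
(\ref{larc}). We ask whether some linear functional $\ell\neq0$ satisfies
$$f(t):=\ell\Lambda_t\xi\geq0\qquad\mbox{for all }t\in\R.$$

Suppose that one does. Then $\ell y$ is nondecreasing along solutions, and
hence constant on each control set. Each level set of $\ell y$ has empty
interior and contains an equilibrium $(0,y)$. So there are infinitely many
control sets, all with empty interior.

Suppose that none does. Then the convex cone generated by the vectors
$\Lambda_t\xi$ is $\R^2$, and finitely many of them,
$\Lambda_{t_1}\xi,\ldots,\Lambda_{t_m}\xi$, already generate it. Given an
initial point and a target, steer $t$ through $t_1,\ldots,t_m$ to its target
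value. Pausing at each $t_i$ for a time $s_i\geq0$, with $u=0$, adds the
arbitrary vector $\sum s_i\Lambda_{t_i}\xi$ to the final value of $y$. So the
system is controllable.

It remains to decide which case occurs. Since $f(0)=0$, the condition $f\geq0$
forces $\ell\xi=0$ and, after a positive rescaling, $\ell\theta\xi=1$. For this
$\ell$, the function $k=f'$ solves
$$k''-(\tr\theta)k'+(\det\theta)k=0,\qquad k(0)=0,\quad k'(0)=1.$$
If $\theta$ has real eigenvalues, then $k(t)$ has the sign of $t$, so $f\geq0$.
If $\theta=\gamma I+R$, then $k(t)=\rme^{\gamma t}\sin t$. For $\gamma=0$ we
get $f(t)=1-\cos t\geq0$. For $\gamma\neq0$, the two numbers
$f(\pm2\pi)=(1-\rme^{\pm2\pi\gamma})/(1+\gamma^2)$ have opposite signs.
\end{proof}

\end{document}
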